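\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Assumption}[Lemma]{Assumption}
\newtheorem{Corollary}[Lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[Lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}

\title{A short proof of a corrected higher order expansion for the\\ Generalized Fiducial Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pal Majumder and Hannig stated an expansion, with error $o(1/n)$, for the frequentist coverage of a quantile of the Generalized Fiducial Distribution (GFD). We show by explicit examples that the statement is false as printed: a covariance term is missing at order $1/n$, and the assumptions are too weak. We then give a short and self-contained proof of the corrected theorem. The proof uses the fact that the coverage event is monotone in the score at the true parameter. This reduces the problem to one sum of independent real random variables. It needs no maximum likelihood estimator, no expansion of the fiducial quantile, no shrinkage argument and no multivariate Edgeworth expansion.
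\end{abstract}

\section{Introduction}

Fisher's fiducial argument produces a distribution for a parameter without a prior. In its generalized form \cite{Hannig} the answer depends on the equation chosen to generate the data, and frequentist coverage is a natural way to compare the choices. Pal Majumder and Hannig \cite{PH} proposed an expansion of the coverage for this purpose. Their argument expands the fiducial density around the maximum likelihood estimator, inverts the expansion to obtain the quantile, and passes to frequentist probabilities by the shrinkage method of Bickel and Ghosh \cite{BG}. We know of no other derivation. Veronese and Melilli \cite{VM} expand a differently defined fiducial distribution, with error $O(1/n)$.

The corresponding question for a fixed prior goes back to Welch and Peers \cite{WP}, and is the subject of the monograph \cite{DM}. Data dependent priors were studied by Mukerjee \cite{Muk} and by Ong and Mukerjee \cite{OM}. The closest calculation to ours is \cite{Muk}, which treats empirical-type likelihoods without shrinkage, through an expanded quantile and the approximate cumulants of a nonlinear pivot. Mixed derivatives of the prior, analogous to the term missing from \cite{PH}, already appear in its equation (21).

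Our aim is a proof that can be checked in a few pages. Its main step, Lemma \ref{reduce}, turns the coverage event into an inequality for the score corrected by a small multiple of the second derivative of the log-likelihood. Such statistics are familiar from the higher order theory of tests \cite{PW}. The two probability lemmas that finish the proof belong to the theory developed by Chibisov \cite{C73,C80}, and conditioning on a block of the sample is a standard device for $U$-statistics \cite{BGZ}. We claim no novelty for these tools. We prove the versions we need from the central limit theorem and Esseen's smoothing inequality.

Let $\mathbf X=(X_1,\ldots,X_n)$ be iid with density $f(x,\theta)$, where $\theta$ ranges over an interval $\Theta$ with the true value $\theta_0$ in its interior. Put $L_n(\theta)=n^{-1}\sum_k\log f(X_k,\theta)$. A \emph{data generating equation} (DGE) expresses the data, or a one-to-one transform of them, as $\mathbf G(\mathbf U,\theta)$, where $\mathbf U$ has a known law. As in \cite[(1.5)--(1.6)]{PH}, the GFD is the distribution with density proportional to
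\begin{equation}\label{gfd}
J_n(\theta)e^{nL_n(\theta)},\qquad
J_n(\theta)\propto\sum_k\Big|\frac{\partial}{\partial\theta}G_k(\mathbf U,\theta)\Big|_{\mathbf U=\mathbf G^{-1}(\mathbf X,\theta)} .
\end{equation}
Its $(1-\alpha)$-quantile is $\theta^{1-\alpha}$. We write $J(t,\theta)$ for the limit of the Jacobian $J_n(\theta)$ under $P_t$, and a superscript $(i)$ for the $i$th derivative in $\theta$. Further, $I_\theta$ is the Fisher information and $m_3(\theta)=E_\theta\,\partial_\theta^3\log f(X_1,\theta)$. The standard normal distribution function and density are $\Phi$ and $\phi$, and $\Phi(z)=1-\alpha$. Unmarked $P$ and $E$ refer to $\theta_0$.

\subsection{The Published Expansion}

Theorem 3.1 of \cite{PH} asserts that
\begin{equation}\label{claim}
P[\theta_0\le\theta^{1-\alpha}]=1-\alpha+\frac{\phi(z)\Delta_1}{\sqrt n}+\frac{z\phi(z)\Delta_2}{n}+o\Big(\frac1n\Big),
\end{equation}
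where, with $J=J(\theta_0,\theta)$ and everything evaluated at $\theta=\theta_0$,
\begin{align}
\Delta_1&=I_\theta^{-1/2}\partial_\theta\log J+\partial_\theta I_\theta^{-1/2},\label{D1}\\
\Delta_2&=\frac1J\Big[\frac16\partial_\theta\big(I_\theta^{-2}Jm_3\big)-\frac12\partial_\theta^2\big(JI_\theta^{-1}\big)\Big]
+\frac{I_\theta^{-1/2}}{zJ}\big[a_1-a_0\,\partial_\theta\log J\big].\label{D2}
\end{align}
Only the product $z\Delta_2$ is used, and it makes sense at $z=0$ too. The constant $a_i=a_i(\theta_0)$ is defined through the maximum likelihood estimator $\hat\theta$ by
\[
a_i(t)=\lim_n E_tD_{n,i}(t),\qquad D_{n,i}(t)=\sqrt n\,\big[J_n^{(i)}(\hat\theta)-J^{(i)}(t,\hat\theta)\big].
\]
The hypotheses are Assumptions A.1--A.4 of \cite{PH} with $m=2$, which we summarize under new labels.
\begin{enumerate}[(H1)]
\item The model is identifiable, with common support and positive information. The first four derivatives of $\log f$ at $\theta_0$ are integrable, and the fifth has an integrable envelope near $\theta_0$.
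\item (a) With probability tending to one, $L_n(\theta)-L_n(\theta_0)$ is below a negative constant on $|\theta-\theta_0|>\delta$. (b) $J_n=\sum_kJ_{n,k}$, where the integrals $\int J_{n,k}(\theta)f(X_k,\theta)\,d\theta$, divided by a power of $n$, are almost surely finite. (c) The infimum over $|\theta-\theta_0|>\delta$ of the ratio $\min_k\log f(X_k,\theta)/\{n[L_n(\theta)-L_n(\theta_0)]\}$ tends in probability to a constant in $[0,1)$.
\item $J$ does not vanish. For $i\le3$, $J_n^{(i)}\to J^{(i)}(\theta_0,\cdot)$ almost surely, uniformly near $\theta_0$, and $D_{n,i}(\theta_0)=O_P(1)$.
\item For $i\le2$ and each $t$, $E_tD_{n,i}(t)^2=O(1)$. The functions $a_i$ exist and are continuous, and $J^{(i)}(\theta_0,\cdot)$ is locally Lipschitz.
\end{enumerate}

\section{Why Must the Statement Be Amended?}\label{s:why}

The difficulty is already visible in the $N(\theta,1)$ model with $n\ge3$. Describe the sample by its mean $\bar X$, the polar coordinates $(R,\omega)$ of two orthonormal contrasts of $X_1,X_2,X_3$, and $n-3$ further orthonormal contrasts. These variables are independent and $\omega$ is uniform on the circle. Take $U\sim N(0,1/n)$ and an independent uniform angle $U'$. Generate $R$ and the further contrasts without using $\theta$, and for a smooth function $k\ge0$ set
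\[
\bar X=\theta+U,\qquad \omega=U'+\int_0^\theta k(u+U,R,u)\,du\pmod{2\pi}.
\]
This is a smooth invertible DGE for the model, and \eqref{gfd} gives $J_n(\theta)=1+k(\bar X,R,\theta)$. Conditions (H1) and (H2)(a) are clear, and the ratio in (H2)(c) is $O_P(n^{-1}\log n)$. For the choices of $k$ below, (H2)(b) holds with $J_{n,k}=J_n/n$.

\subsection{Examples}

All four examples satisfy (H1)--(H4) and violate \eqref{claim}. The first three use the construction above with $\theta_0=0$, and $N=-\sqrt n\bar X$ is then standard normal.

\begin{enumerate}[(A)]
\item \textbf{A term is missing.} Let $J_n(\theta)=1+(\theta-\bar X)^2$, so that $J(t,\theta)=1+(\theta-t)^2$. Here $D_{n,0}(t)=-\sqrt n(\bar X-t)^2$, $D_{n,1}(t)=-2\sqrt n(\bar X-t)$ and $D_{n,2}=D_{n,3}=0$. Thus (H3) and (H4) hold with $a_i=0$, and $\Delta_1=0$, $\Delta_2=-1$. The fiducial probability of $\{\theta\le0\}$ is
\[
\int_{-\infty}^N\frac{n+u^2}{n+1}\,\phi(u)\,du=\Phi(N)-\frac{N\phi(N)}{n+1}.
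\]
It increases in $N$ and equals $1-\alpha$ at a point $z_n\to z$. The coverage is therefore exactly
\[
\Phi(z_n)=1-\alpha+\frac{z_n\phi(z_n)}{n+1},
\]
whereas \eqref{claim} gives $1-\alpha-z\phi(z)/n+o(1/n)$.

\item \textbf{Moments of $D_{n,i}$ do not suffice.} Let $J_n(\theta)=1+(\theta-\bar X+e_n/\sqrt n)^2$. Here $e_n\in[0,1]$ is a smooth function of $\bar X$, equal to $1$ if $|N-z|\le n^{-1/2}$ and to $0$ if $|N-z|\ge2n^{-1/2}$. This adds $e_n^2/\sqrt n$ to $D_{n,0}$ and $2e_n$ to $D_{n,1}$. Since $E_te_n\to0$ for every $t$, (H3) and (H4) hold with the same $J$ and $a_i$ as in (A). The fiducial probability of $\{\theta\le0\}$ becomes
\[
\Phi(N)-\frac{(N+2e_n)\phi(N)}{n+1+e_n^2}.
\]
For large $n$ and $|N-z|>n^{-1/2}$, its position relative to $1-\alpha$ does not depend on $e_n$. We may therefore compute the coverage with $e_n\equiv1$, and we get $1-\alpha+(z+2)\phi(z)/n+o(1/n)$. This differs from (A). So under (H1)--(H4) \emph{no} formula in terms of the model, $J$ and the $a_i$ can be correct.

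\item \textbf{The tail condition needs a rate.} Let $J_n(\theta)=1+\exp(n^2)\,k_0(\theta-\bar X)\,e_n$, where $k_0\ge0$ is a nonzero smooth function supported in $[-2,-1]$. Now $e_n\in[0,1]$ is a smooth function of $R$, equal to $1$ if $R\le n^{-1/8}$ and to $0$ if $R\ge2n^{-1/8}$. Almost surely $J_n\equiv1$ for all large $n$, and $D_{n,i}=0$. Thus (H3) and (H4) hold, and $\Delta_1=\Delta_2=0$. When $\bar X<1$ the added mass lies to the left of $0$, and when also $R\le n^{-1/8}$ it is nearly all the fiducial mass. The coverage is thus at most $(1-\alpha)\exp(-n^{-1/4}/2)+P(\bar X\ge1)$, and its error is at least of order $n^{-1/4}$.

\item \textbf{A lattice score must be excluded.} Let $f(x,\theta)$ equal $\theta$ on $(0,1)$ and $1-\theta$ on $(1,2)$, with $\Theta=[\frac14,\frac34]$ and $\theta_0=\frac12$. The inverse distribution function DGE gives
\[
J_n(\theta)=\frac1n\sum_k\Big\{\frac{X_k1_{\{X_k<1\}}}{\theta}+\frac{(2-X_k)1_{\{X_k>1\}}}{1-\theta}\Big\},\qquad
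J(t,\theta)=\frac{t}{2\theta}+\frac{1-t}{2(1-\theta)}.
\]
All summands and their derivatives are bounded, (H1)--(H4) hold with $a_i=0$, and $\Delta_1=0$. Lemma \ref{reduce} below applies with $V=0$ and $x_1=0$. Together with Hoeffding's inequality it shows that, up to probability $o(1/n)$, coverage occurs when a simple symmetric random walk at time $n$ is at most $z\sqrt n+o(1)$. Take $z=\frac12$ and $n=j^2$ with $j$ odd. The walk is odd, so the bound may be replaced by the even one of the numbers $(j\pm1)/2$. The normal approximation to the symmetric binomial law has error $O(1/n)$ at these midpoints. Hence the coverage is $1-\alpha\pm\phi(z)/(2\sqrt n)+O(1/n)$.
\end{enumerate}

\section{Probability Matching Data Generating Equations}

A DGE is \emph{probability matching of order $s$} if its coverage is $1-\alpha+o(n^{-s/2})$ for every $\alpha$. The following theorem decides this for $s=1,2$.

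\subsection{Main Results}

The assumptions are stated in Appendix \ref{s:ass}. Assumption \ref{model} is (H1) with higher moments, differentiation under the integral sign, and Cram\'er's condition for the score alone. Assumption \ref{tail} is a tail bound with a rate. Assumption \ref{jac} says that $J_n(\theta_0)$ and $J_n'(\theta_0)$ are asymptotically linear, with biases $a_0,a_1$ and influence functions $\psi_0,\psi_1$. Examples (D), (C) and (B) show, in this order, that Cram\'er's condition, the rate and the linearity cannot simply be omitted. We do not claim that the moment conditions are the weakest possible.

Define
\begin{equation}\label{kappa}
\kappa=\frac1J\,E\Big[\big\{\psi_1(X_1)-\psi_0(X_1)\,\partial_\theta\log J\big\}\,\partial_\theta\log f(X_1,\theta)\Big]\Big|_{\theta=\theta_0}.
\end{equation}
For the usual Jacobians this is the mixed derivative $\partial_t\partial_\theta\log J(t,\theta)$ at $t=\theta=\theta_0$; see Remark \ref{r:usual}.

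\begin{Theorem}\label{main}
Under Assumptions \ref{model}, \ref{tail} and \ref{jac}, for every $\alpha\in(0,1)$,
\[
P[\theta_0\le\theta^{1-\alpha}]=1-\alpha+\frac{\phi(z)\Delta_1}{\sqrt n}
+\frac{z\phi(z)}{n}\Big(\Delta_2-\frac{\kappa}{I_{\theta_0}}\Big)+o\Big(\frac1n\Big),
\]
with $\Delta_1$ and $\Delta_2$ as in \eqref{D1} and \eqref{D2}. In particular \eqref{claim} holds if and only if $z\kappa=0$.
\end{Theorem}

\begin{Corollary}
Under the same assumptions, a DGE is first order matching at $\theta_0$ if and only if $\Delta_1=0$. It is second order matching if and only if, in addition, $\Delta_2=\kappa/I_{\theta_0}$ for all $z\neq0$.
\end{Corollary}

The proof is in Appendix \ref{s:proofs}. When $J_n$ is a fixed prior, $\kappa=0$ and we recover the classical expansion \cite{WP,DM}. In Example (A), $\kappa=-2$ and $\Delta_2-\kappa=1$, in agreement with the exact calculation.

\begin{remark}
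The shrinkage method takes expectations under $P_\theta$ for $\theta$ near $\theta_0$, and then differentiates in $\theta$. Under $P_\theta$ the Jacobian tends to $J(\theta,\cdot)$. In the $1/n$ term of Steps 2 and 3 of \cite[Appendix B]{PH} the first argument of $J$ is held at $\theta_0$. This is where the mixed derivative is lost.
\end{remark}

\section{The Bivariate Normal Correlation}

Let $(X_k,Y_k)$ be bivariate normal with zero means, unit variances and correlation $\rho$, and put $V_\pm=\sum_k(X_k\pm Y_k)^2/(2n)$. The DGE based on $(1/V_+,1/V_-)$ is reported in \cite[Section 4]{PH} to be second order matching. For it,
\[
J_n(\rho)=\frac1{V_+(1+\rho)}+\frac1{V_-(1-\rho)},\qquad
J(t,\rho)=\frac{2(1+t\rho)}{(1-t^2)(1-\rho^2)},\qquad I_\rho=\frac{1+\rho^2}{(1-\rho^2)^2}.
\]
The score has a density and all moments are finite, so Assumption \ref{model} holds. Remark \ref{r:usual} gives Assumption \ref{jac}. Outside an exponentially small event, $(V_+,V_-)$ is close to its mean. There $J_n(\rho)e^{L_n(\rho)}$ is bounded, and $L_n(\rho)-L_n(\rho_0)$ is below a negative constant for $|\rho-\rho_0|>\delta$. This gives Assumption \ref{tail}.

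As found in \cite{PH}, $\Delta_1=\Delta_2=0$. However $\kappa=(1+\rho_0^2)^{-2}$, and so
\begin{equation}\label{rho}
P[\rho_0\le\rho^{1-\alpha}]=1-\alpha-\frac{z\phi(z)}{n}\,\frac{(1-\rho_0^2)^2}{(1+\rho_0^2)^3}+o\Big(\frac1n\Big).
\end{equation}
This DGE is therefore matching to the first order only. The simulations in \cite[Table 2, method F1]{PH} show the predicted undercoverage. For equal tailed $90\%$ intervals and $n=10$ the figures are as follows.
\begin{center}
\begin{tabular}{lccccc}
\hline
$\rho_0$&0.05&0.25&0.5&0.75&0.9\\
\hline
Predicted by \eqref{rho}&0.8665&0.8751&0.8902&0.8983&0.8998\\
Simulated in \cite{PH}&0.8642&0.8715&0.8834&0.8906&0.9035\\
\hline
\end{tabular}
\end{center}

\section{Conclusion and Open Questions}

To the first order, a GFD has the coverage of the posterior with prior $J(\theta_0,\cdot)$. At the second order the covariance between the Jacobian and the score also counts. Two questions remain.
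\begin{enumerate}
\item \textbf{Second order matching.} Which models admit a transformation of the minimal sufficient statistic with $\Delta_1=0$ and $\Delta_2=\kappa/I_{\theta_0}$ at every $\theta_0$?
\item \textbf{Nuisance parameters.} Does the monotonicity argument remain as short once nuisance parameters have been integrated out?
\end{enumerate}

\appendix
\section{Assumptions}\label{s:ass}

Call random variables $R_n$ \emph{negligible} if $P(|R_n|>\delta)=o(1/n)$ for each $\delta>0$. Equivalently, $|R_n|\le\delta_n$ with probability $1-o(1/n)$, for some constants $\delta_n\to0$. Write $l_j=l_j(X_1)$ for the $j$th derivative of $\log f(X_1,\cdot)$ at $\theta_0$. Let $B\subset\Theta$ be a compact interval with $\theta_0$ in its interior.

\begin{Assumption}\label{model}
\begin{enumerate}[(a)]
\item On $B$, $\log f(x,\cdot)$ has five derivatives and $|\partial_\theta^5\log f(x,\theta)|\le M(x)$. Moreover $E[l_1^4+l_2^4+l_3^2+l_4^2+M(X_1)^2]<\infty$ and $I_{\theta_0}>0$.
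\item At $\theta_0$, the integrals $\int f(x,\theta)\,dx=1$, $I_\theta=-E_\theta\,\partial^2_\theta\log f(X_1,\theta)$ and $m_3(\theta)$ can be differentiated under the integral sign four times, twice and once, respectively.
\item $\limsup_{|v|\to\infty}|Ee^{ivl_1}|<1$.
\end{enumerate}
\end{Assumption}

\begin{Assumption}\label{tail}
For each $\delta>0$, $\ n^{3/2}\int_{|\theta-\theta_0|>\delta}J_n(\theta)e^{n[L_n(\theta)-L_n(\theta_0)]}\,d\theta$ is negligible.
\end{Assumption}

\begin{Assumption}\label{jac}
\begin{enumerate}[(a)]
\item $J(\theta_0,\cdot)$ is positive and $C^2$ on $B$. With probability $1-o(1/n)$, $J_n$ is $C^2$ on $B$. For $i=0,1,2$, $\ \sup_B|J_n^{(i)}-J^{(i)}(\theta_0,\cdot)|$ is negligible.
\item For $i=0,1$ there are a constant $a_i$ and a function $\psi_i$, with $E\psi_i(X_1)=0$ and $E\psi_i(X_1)^2<\infty$, such that
\[
\sqrt n\,\big[J_n^{(i)}(\theta_0)-J^{(i)}(\theta_0,\theta_0)\big]-a_i-n^{-1/2}\sum_k\psi_i(X_k)\quad\text{is negligible.}
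\]
\end{enumerate}
\end{Assumption}

\subsection{Remarks}

\begin{remark}\label{r:mean}
An average of iid centred variables with finite variance is negligible. Indeed, the normalized sums $N_n$ converge in law with constant second moment, so their squares are uniformly integrable. Hence $nP(|N_n|>\delta\sqrt n)\le\delta^{-2}E[N_n^2;|N_n|>\delta\sqrt n]\to0$.
\end{remark}

\begin{remark}
When (H1)--(H4) also hold, our $a_i$ are those of \cite{PH}. Since $\hat\theta-\theta_0=O_P(n^{-1/2})$, the mean value theorem and Assumption \ref{jac} give $D_{n,i}(\theta_0)=a_i+n^{-1/2}\sum_k\psi_i(X_k)+o_P(1)$. By (H4) these variables are uniformly integrable, so their means tend to $a_i$.
\end{remark}

\begin{remark}
Assumption \ref{tail} follows from (H2) with rates. Suppose that, with probability $1-o(1/n)$, (H2)(a) holds, the terms $J_{n,k}\ge0$ have integrals in (b) at most $n^C$, and the ratio in (c) stays below a constant smaller than $1$. Then $n[L_n(\theta)-L_n(\theta_0)]\le\log f(X_k,\theta)-cn$ for some $c>0$, all $k$ and all $|\theta-\theta_0|>\delta$. The integral in Assumption \ref{tail} is then at most $n^{C+1}e^{-cn}$.
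\end{remark}

\begin{remark}\label{r:usual}
Assumption \ref{jac} holds with $a_i=0$ for the two usual kinds of Jacobian.
\begin{enumerate}[(a)]
\item $J_n(\theta)=n^{-1}\sum_kj(X_k,\theta)$, where $j(x,\cdot)$ is positive and $C^2$, and $\sup_B|j^{(i)}(X_1,\cdot)|$ is square integrable for $i\le2$. Take $\psi_i=j^{(i)}(\cdot,\theta_0)-Ej^{(i)}(X_1,\theta_0)$. For the uniform statement, apply Remark \ref{r:mean} to finitely many upper and lower brackets.
\item $J_n(\theta)=\Psi(\bar u,\theta)$, where $\bar u=n^{-1}\sum_ku(X_k)$, $E|u|^4<\infty$, and $\Psi$ is positive and $C^3$ near $\{Eu\}\times B$. Take $\psi_i=\nabla_u\Psi^{(i)}(Eu,\theta_0)\cdot(u-Eu)$. The Taylor remainder is of order $\sqrt n|\bar u-Eu|^2$. It is negligible by the argument of Remark \ref{r:mean} with fourth powers.
\end{enumerate}
In these cases $J(t,\theta)$ is $E_tj(X_1,\theta)$ or $\Psi(E_tu,\theta)$. If the expectations can be differentiated in $t$ under the integral sign, then $\partial_tJ^{(i)}(t,\theta_0)=E[l_1\psi_i]$ at $t=\theta_0$, and \eqref{kappa} becomes $\kappa=\partial_t\partial_\theta\log J$.
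\end{remark}

\section{Proofs}\label{s:proofs}

We first reduce the coverage event to an inequality for a sum of iid variables, perturbed at order $1/n$. We then expand the law of the sum, find the effect of the perturbation, and add the two.

The assumptions and the conclusion are unaffected by an increasing affine change of parameter, and by multiplying $J_n$ by a constant. So let $\theta_0=0$, $I_0=1$ and $J(0,0)=1$. Put $\e=n^{-1/2}$ and
\[
m_j=El_j,\qquad b_j=\partial_\theta^j\log J(0,\theta)\big|_{\theta=0},\qquad w=a_1-b_1a_0 .
\]
Let $S,V,Y,W$ be $\e$ times the sums over the sample of the centred functions
\[
l_1,\qquad l_2+1,\qquad l_3-m_3,\qquad \psi_1-b_1\psi_0,
\]
and let $Z=(V,Y,W)$. Finally define
\begin{gather*}
T=-S+\frac{\e z}2V,\qquad x_1=b_1+\frac{m_3(z^2+2)}6,\qquad K=\frac{m_4(z^3+5z)}{24}+\frac{m_3^2(4z^3+17z)}{72},\\
Q(Z)=w+W-\frac{zb_2}2-\frac{zV^2}8+\frac{(z^2+2)(Y+m_3V)}6-K .
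\end{gather*}

\begin{Lemma}\label{reduce}
Let Assumptions \ref{model}(a,b), \ref{tail} and \ref{jac} hold. There are constants $\delta_n\to0$ and variables $R_n$ with $|R_n|\le\delta_n(1+|Z|^2)$ such that, outside an event of probability $o(1/n)$,
\[
0\le\theta^{1-\alpha}\iff T\le z+\e x_1+\e^2\{Q(Z)+R_n\}.
\]
\end{Lemma}

\begin{proof}
Fix $\delta>0$ with $[-\delta,\delta]\subset B$ and $|m_3|\delta+|m_4|\delta^2+EM(X_1)\delta^3\le\frac14$. By Remark \ref{r:mean}, the variables $\e Z$, $L_n^{(4)}(0)-m_4$ and $n^{-1}\sum_kM(X_k)-EM(X_1)$ are negligible. After discarding an event of probability $o(1/n)$, these and the negligible variables in the assumptions are bounded by constants tending to zero. All estimates below are uniform over the remaining samples, for large $n$.

\emph{Step 1: Taylor expansion.} For $|h|\le\delta\sqrt n$, write the logarithm of the unnormalized fiducial density of $h=\sqrt n\,\theta$ as
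\[
n[L_n(\e h)-L_n(0)]+\log\frac{J_n(\e h)}{J_n(0)}=sh+g(h),\qquad g(0)=g'(0)=0 .
\]
By Assumption \ref{jac},
\begin{equation}\label{s}
s=S+\e\frac{J_n'(0)}{J_n(0)}=S+\e b_1+\e^2(w+W)+o(\e^2)(1+|W|).
\end{equation}
The choice of $\delta$ gives $g''\le-\frac12$, and hence $g(h)\le-h^2/4$. Put $c=1-\e V-\e^2b_2=1+o(1)$ and $A=\e(m_3+\e Y)=\e m_3+o(\e)$. Taylor's formula gives
\begin{equation}\label{g}
g(h)=-\frac{ch^2}2+\frac{Ah^3}6+\frac{\e^2m_4h^4}{24}+o(\e^2)(1+h^4),\qquad |h|\le\log n .
\end{equation}

\emph{Step 2: Monotonicity.} For real $y$ let
\[
H(y)=\int_{|h|\le\delta\sqrt n}\big(\Phi(z)-1_{\{h\le0\}}\big)e^{yh+g(h)}\,dh .
\]
The fiducial density is positive near $0$, so $0\le\theta^{1-\alpha}$ exactly when the fiducial probability of $\{h\le0\}$ is at most $\Phi(z)$. By Assumption \ref{tail}, the unnormalized mass of $|h|>\delta\sqrt n$ is $o(\e^2)$. Thus coverage means that $H(s)$ is at least a certain quantity of size $o(\e^2)$.

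Now $(\Phi(z)-1_{\{h\le0\}})h>0$ for $h\ne0$. Therefore $H$ is increasing on $\R$, and by \eqref{g} its derivative is bounded away from zero on $[-z-1,-z+1]$. It follows that, for any $y^*=-z+o(1)$ with $H(y^*)=o(\e^2)$,
\begin{equation}\label{thr}
0\le\theta^{1-\alpha}\iff s\ge y^*+o(\e^2).
\end{equation}

\emph{Step 3: The threshold.} For a polynomial $\pi$ put
\[
\mathcal L\pi=\int_\R\big(\Phi(z)-1_{\{u\le0\}}\big)\pi(u)e^{-zu-u^2/2}\,du,\qquad \mu_j=\mathcal Lu^j .
\]
Then $\mu_0=0$, and $\mathcal L[(u+z)\pi-\pi']=\pi(0)$ by integration by parts. So $\mu_1=1$ and $\mu_{j+1}=j\mu_{j-1}-z\mu_j$ for $j\ge1$. This gives
\[
\mu_2=-z,\quad\mu_3=z^2+2,\quad\mu_4=-z^3-5z,\quad\mu_6=-z^5-14z^3-33z,
\]
and hence $\mathcal L(u^3-\mu_3u)^2=\mu_6-2\mu_3\mu_4+\mu_3^2\mu_2=-4z^3-17z$.

Let $a=Ac^{-3/2}=\e m_3+o(\e)$ and $y^*=\sqrt c\,(-z-a\mu_3/6+\e^2K)$. Substitute $u=\sqrt c\,h$ and expand the exponential. For $|h|\le\log n$, \eqref{g} gives
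\[
e^{y^*h+g(h)}=e^{-zu-u^2/2}\Big[1+\frac a6(u^3-\mu_3u)
+\e^2\Big\{Ku+\frac{m_4u^4}{24}+\frac{m_3^2(u^3-\mu_3u)^2}{72}\Big\}+o(\e^2)(1+u^{12})\Big].
\]
The functional $\mathcal L$ annihilates $1$ and $u^3-\mu_3u$. By the definition of $K$ it also annihilates the expression in braces. The range $|h|>\log n$ contributes $o(\e^2)$ to these Gaussian integrals, and also to $H(y^*)$ because $g(h)\le-h^2/4$. Hence $H(y^*)=o(\e^2)$, and \eqref{thr} applies.

Finally, $y^*=-z\sqrt c-\mu_3A/(6c)+\e^2K+o(\e^2)$. Since $\e Z=o(1)$, up to errors $o(\e^2)(1+|Z|^2)$ we have
\[
\sqrt c=1-\frac{\e V}2-\e^2\Big(\frac{b_2}2+\frac{V^2}8\Big),\qquad \frac Ac=\e m_3+\e^2(Y+m_3V).
\]
Inserting these and \eqref{s} in \eqref{thr} proves the lemma.
\end{proof}

The statistic $T$ is $\e$ times a sum of $n$ independent copies of $\xi+\e\eta$, where $\xi=-l_1$ and $\eta=z(l_2+1)/2$. Let $\sigma^2$ be the variance of $\xi+\e\eta$, and let $\lambda_3,\lambda_4$ be its standardized third and fourth cumulants. The next lemma is the classical Edgeworth expansion \cite[XVI.4]{Feller}. We include the proof because the summands depend on $n$.

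\begin{Lemma}\label{edge}
Let Assumption \ref{model} hold and let $m/n$ tend to a positive limit. Let $F$ be the distribution function of the sum of $m$ independent copies of $(\xi+\e\eta)/(\sigma\sqrt m)$. Then $\sup|F-G|=o(1/n)$, where
\[
G(x)=\Phi(x)-\phi(x)\Big\{\frac{\lambda_3(x^2-1)}{6\sqrt m}+\frac{\lambda_4(x^3-3x)}{24m}+\frac{\lambda_3^2(x^5-10x^3+15x)}{72m}\Big\}.
\]
\end{Lemma}

\begin{proof}
Write $\hat F,\hat G$ for the Fourier--Stieltjes transforms. Esseen's smoothing inequality \cite[XVI.3]{Feller} states that, for every $\Lambda>0$,
\[
\sup|F-G|\le\frac1\pi\int_{|u|\le\Lambda n}\frac{|\hat F(u)-\hat G(u)|}{|u|}\,du+\frac{24\sup|G'|}{\pi\Lambda n}.
\]
It is enough to show that the integral is $o(1/n)$ for fixed $\Lambda$.

Expand the logarithm of the characteristic function of $(\xi+\e\eta)/\sigma$ to order four. Since $(|\xi|+|\eta|)^4$ is integrable, the remainder is $v^4r_n(v)$, where $r_n(v)\to0$ as $v\to0$, uniformly for large $n$. Use $|e^x-1-x-x^2/2|\le|x|^3e^{|x|}$. For a small fixed $v_0$ and $|u|\le v_0\sqrt m$ we get
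\[
|\hat F(u)-\hat G(u)|\le\frac Cm\big(|r_n(u/\sqrt m)|+m^{-1/2}\big)(u^4+|u|^9)e^{-u^2/4}.
\]
By dominated convergence this range contributes $o(1/n)$. On the remaining range $\hat G$ is exponentially small. So is $\hat F$, provided that for all $v_1,C>0$
\[
\limsup_n\ \sup_{v_1\le|v|\le C\sqrt n}\big|Ee^{iv(\xi+\e\eta)}\big|<1 .
\]
Suppose instead that $|E\zeta_j|\to1$, where $\zeta_j=e^{iv_j(\xi+\e_j\eta)}$, $\e_j\to0$ and $v_1\le|v_j|\le C/\e_j$. Passing to a subsequence, we may assume that $v_j\e_j$ converges, and that either $v_j\to v\ne0$ or $|v_{j+1}-v_j|\to\infty$. In the first case $e^{iv\xi}$ is almost surely constant, so $|Ee^{ikv\xi}|=1$ for all integers $k$. In the second case $E|\zeta_j-E\zeta_j|^2\to0$ implies $|E\zeta_{j+1}\bar\zeta_j|\to1$. As $v_{j+1}\e_{j+1}-v_j\e_j\to0$, this gives $|Ee^{i(v_{j+1}-v_j)\xi}|\to1$. Both cases contradict Assumption \ref{model}(c).
\end{proof}

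Let $(T_\infty,Z_\infty)$ be the centred Gaussian limit in law of $(T,Z)$.

\begin{Lemma}\label{pert}
Let the assumptions of Theorem \ref{main} hold, let $R_n$ be as in Lemma \ref{reduce}, and let $z_n\to z$. Then
\[
n\Big(P\big[T\le z_n+\{Q(Z)+R_n\}/n\big]-P[T\le z_n]\Big)\longrightarrow\phi(z)\,E[Q(Z_\infty)\mid T_\infty=z].
\]
\end{Lemma}

\begin{proof}
Fix $\beta\in(0,\frac12)$. Split the sums as $(T,Z)=(T',Z')+(T'',Z'')$, where the second part comes from the last $\lfloor\beta^3n\rfloor$ observations. The Gaussian limit splits in the same way into independent parts. By Lemma \ref{edge}, the distribution functions of $T'$ and $T''$ are uniformly within $o(1/n)$ of smooth functions. The derivatives of these functions converge uniformly to the $N(0,1-\beta^3)$ and $N(0,\beta^3)$ densities. Below, $n$ is large and the constants $C_j$ do not depend on $\beta$.

Put $Q_\pm(y)=Q(y)\pm C_1\beta(1+|y|)^2$. Since $Q$ is quadratic, we can choose $C_1$ so that
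\[
Q_-(Z')\le Q(Z)+R_n\le Q_+(Z')\qquad\text{whenever }|Z''|\le\beta(1+|Z'|).
\]
In the opposite case all three quantities are at most $C_2|Z''|^2/\beta^2$ in absolute value. So the first event in the lemma lies between the events $\{T\le z_n+Q_\pm(Z')/n\}$, except on
\[
\mathcal D=\big\{|T-z_n|\le C_2|Z''|^2/(\beta^2n)\big\}.
\]
Conditioning on the last block and using the law of $T'$ gives
\[
nP(\mathcal D)\le C_3\beta^{-2}E|Z''|^2+o(1)\le C_4\beta+o(1).
\]
Now condition on the first block and use the law of $T''$. With $\phi_\beta$ the $N(0,\beta^3)$ density,
\begin{align*}
n\big(P[T\le z_n+Q_\pm(Z')/n]-P[T\le z_n]\big)
&=E\Big[Q_\pm(Z')\int_0^1\phi_\beta\big(z_n-T'+uQ_\pm(Z')/n\big)\,du\Big]+o(1)\\
&\longrightarrow E\big[Q_\pm(Z'_\infty)\phi_\beta(z-T'_\infty)\big]
=\phi(z)E[Q_\pm(Z'_\infty)\mid T_\infty=z].
\end{align*}
The limit follows from the central limit theorem and the uniform integrability of $|Z'|^2$, and the last equality is Bayes' formula. Let $\beta\to0$. Given $T_\infty=z$, the mean and covariance of the Gaussian vector $Z'_\infty$ tend to those of $Z_\infty$. So the upper and lower bounds both tend to the stated limit.
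\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemmas \ref{reduce} and \ref{pert}, with $x_2=E[Q(Z_\infty)\mid T_\infty=z]$,
\begin{equation}\label{sum}
P[0\le\theta^{1-\alpha}]=P[T\le z+\e x_1]+\e^2\phi(z)x_2+o(\e^2).
\end{equation}
It remains to collect the coefficients. Put
\[
p=El_1l_2,\quad q=\operatorname{Var}l_2,\quad r=El_1l_3,\quad t=El_1^2(l_2+1),\quad k_3=El_1^3,\quad k_4=El_1^4-3 .
\]
Assumption \ref{model}(b) gives, with primes denoting derivatives at $0$,
\begin{gather}
k_3=-m_3-3p,\qquad k_4=-m_4-4r-3q-6t,\label{bart}\\
I'=-m_3-p,\qquad I''=-m_4-2r-q-t,\qquad m_3'=m_4+r.\label{der}
\end{gather}
Given $T_\infty=z$, the vector $Z_\infty$ has mean $-z(p,r,\kappa)$, and its first coordinate has variance $q-p^2$. Hence, with $\Gamma=p^2/8+(r+m_3p)/6+m_4/24+m_3^2/18$,
\[
x_2=w-\Gamma z^3-z\Big[\kappa+\frac{b_2}2+\frac{q-p^2}8+\frac{r+m_3p}3+\frac{5m_4}{24}+\frac{17m_3^2}{72}\Big].
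\]
For bounded $x$, Lemma \ref{edge} with $m=n$ and Taylor's formula for $\Phi$ give
\[
P[T\le\sigma x]=\Phi\Big(x-\frac{\e\lambda_3(x^2-1)}6-\frac{\e^2\lambda_4(x^3-3x)}{24}+\frac{\e^2\lambda_3^2(4x^3-7x)}{36}\Big)+o(\e^2).
\]
Here $\sigma^2=1-\e zp+\e^2z^2q/4$, and
\[
\frac1\sigma=1+\frac{\e zp}2+\frac{\e^2z^2(3p^2-q)}8+O(\e^3),\quad
\lambda_3=-k_3+\frac{3\e z(t-k_3p)}2+O(\e^2),\quad\lambda_4=k_4+O(\e).
\]
Take $x=(z+\e x_1)/\sigma$. Then $P[T\le z+\e x_1]=\Phi(z+\e y_1+\e^2y_2)+o(\e^2)$, where by \eqref{bart} and \eqref{der}
\begin{align*}
y_1&=x_1+\frac{z^2p}2+\frac{k_3(z^2-1)}6=b_1+\frac{m_3+p}2=\Delta_1,\\
y_2&=zx_1\Big(\frac p2+\frac{k_3}3\Big)+z^3\Big(\frac{3p^2-q}8+\frac{k_3p}6\Big)-\frac{(z^3-z)(t-k_3p)}4-\frac{k_4(z^3-3z)}{24}+\frac{k_3^2(4z^3-7z)}{36}\\
&=\Gamma z^3-z\Big[b_1\Big(\frac p2+\frac{m_3}3\Big)+\frac{t+r}2+\frac{3q+m_4}8+p^2+\frac{13m_3p}{12}+\frac{11m_3^2}{36}\Big].
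\end{align*}
So \eqref{sum} equals $1-\alpha+\e\phi(z)\Delta_1+\e^2\phi(z)(x_2+y_2-z\Delta_1^2/2)+o(\e^2)$. The cubic terms cancel, and
\[
x_2+y_2-\frac{z\Delta_1^2}2=w-z\kappa-z\Big[\frac{b_2+b_1^2}2+b_1\Big(p+\frac{5m_3}6\Big)+\frac{q+t}2+\frac{5r}6+\frac{m_4}3+(m_3+p)\Big(p+\frac{2m_3}3\Big)\Big].
\]
On the other hand, carrying out the differentiations in \eqref{D2} gives
\[
z\Delta_2=w-z\Big[\frac{b_2+b_1^2-2b_1I'+2I'^2-I''}2-\frac{m_3'+b_1m_3-2I'm_3}6\Big].
\]
By \eqref{der} the two square brackets are equal. The coefficient of $\e^2\phi(z)$ is therefore $z\Delta_2-z\kappa$, which proves the theorem.
\end{proof}

\end{document}
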